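\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\vol}{vol}

\title{All regular singular value criteria for column subset selection,\\ except the Frobenius norm, are NP hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the complexity of choosing $k$ columns of a matrix so as to optimize a function of their singular values. Such a criterion is called regular if its values converge whenever the distribution of the singular values, and a fixed number of extreme singular values, converge. We show that every regular criterion is NP hard to minimize and NP hard to maximize, unless its limit is a function of the Frobenius norm alone. The criterion need not be convex, monotone, smooth or even computable, and the hard instances have bounded condition number. For regular criteria that are also insensitive to scaling and replication we obtain a dichotomy: either sorting the columns by length solves the problem, or it is NP hard. The main tool is an adaptive reduction that forces any exact selection algorithm either to solve a satisfiability problem, or to carry a spectrum to a prescribed target without ever worsening the criterion.
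\end{abstract}

\section{Introduction}
Is there any useful measure of quality for which the best $k$ columns $C$ of a matrix $A\in\R^{m\times n}$ can be found efficiently? Ipsen and Saibaba \cite{IS} prove NP hardness for a long list of measures, note that the Frobenius norm is an exception, and ask in their title whether \emph{most} criteria are hard.

We answer this question for criteria that depend on the singular values of $C$. Under a continuity assumption, the Frobenius norm is the \emph{only} exception (Theorem~\ref{t_main} and Corollary~\ref{c_dich}). Since the Frobenius norm ignores the angles between columns, no tractable criterion in this class can detect that columns are close to dependent, unless $P=NP$. Table~\ref{t_ex} lists some special cases.

The proofs in \cite{CM09,IS} rest on a property shared by the criteria considered there: among matrices with unit-norm columns, the orthonormal ones are exactly the optimal ones. For an arbitrary criterion we know neither where its optimum lies nor how it responds to a small perturbation. Our main reduction therefore calls the selection algorithm many times, and builds each instance from the previous answer.

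\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|}\hline
Quantity & Normalized criterion $f$ & Limit $\Phi(\mu,z)$ & Case in \cite{IS}\\ \hline\hline
Volume & $\frac2k\log\vol(C)$ & $\int\log x\,d\mu$ & max\\
Relative volume & $\frac2k\log(\vol(C)/\sigma_1^k)$ & $\int\log (x/z_{2q})\,d\mu$ & max\\
Two-norms & $\sigma_1^2$, \ $\sigma_k^{-2}$ & $z_{2q}$, \ $1/z_1$ & min\\
Power sums, $p\ne0,2$ & $\frac1k\sum_j\sigma_j^p$ & $\int x^{p/2}d\mu$ & min, $|p|\ge2$\\
Condition numbers & $\sigma_1^2/\sigma_k^2$ & $z_{2q}/z_1$ & min\\
\quad $p>0$ & $\frac1{k^2}\sum_j\sigma_j^p\sum_j\sigma_j^{-p}$ & $\int x^{p/2}d\mu\int x^{-p/2}d\mu$ & min, $p\ge2$\\
\quad $p>0$ & $\frac1k\sum_j(\sigma_j/\sigma_k)^p$ & $\int (x/z_1)^{p/2}d\mu$ & min, $p\ge2$\\
Stable ranks, $p>0$ & $\frac1k\sum_j(\sigma_j/\sigma_1)^p$ & $\int (x/z_{2q})^{p/2}d\mu$ & max, $p\ge2$\\
Ky Fan norms & $\sigma_1+\dots+\sigma_q$ & $\sum_{i>q}\sqrt{z_i}$ & min, $q=1$\\
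Gaps, $q\geq 2$ & $\sigma_{q-1}^2/\sigma_q^2$ & $z_{q+2}/z_{q+1}$ & none\\
Trace criteria & $\frac1k\sum_j\psi(\sigma_j^2)$ & $\int\psi\,d\mu$ & special $\psi$\\ \hline
\end{tabular}
\caption{Regular criteria for which Theorem~\ref{t_main} gives NP hardness of both minimization and maximization. Here $\sigma_1\ge\dots\ge\sigma_k$ are the singular values of $C$, $\vol(C)=\prod_j\sigma_j$, and $\psi$ is any continuous function on $(0,\infty)$ that is not affine. Limits are defined in Section~\ref{s_def}.}
\label{t_ex}
\end{table}

\subsection{Complexity Theory}\label{s_ct}
A \emph{criterion} is a real function $f$ on matrices of full column rank that depends only on the list of singular values. It defines the following problem, called $\MIN(f)$.
\begin{quote}
\emph{Instance:} Rational matrix $A\in\R^{m\times n}$ of rank $n$, and integer $1\le k\le n$.\\
\emph{Output:} A column submatrix $C\in\R^{m\times k}$ of $A$ that minimizes $f(C)$.
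\end{quote}
The function $f$ is fixed and is not part of the input. Maximization is $\MIN(-f)$. Restricting to full rank only strengthens a hardness result, and padding with zero rows gives the regime $k\le m/3$ of \cite{IS}. As in \cite[Section 5.1]{GJ}, we call $\MIN(f)$ \emph{NP hard} if an NP complete problem can be solved in polynomial time with any oracle for $\MIN(f)$.

We reduce from the following consequence of the PCP theorem \cite[Proposition 2.1.2]{Feige}. Consider CNF formulas with $N$ clauses, three distinct variables per clause, and five occurrences per variable. For some rational $\gamma>0$, it is NP hard to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma N$ clauses. By taking disjoint copies, we may assume that $N$ is large and divisible by any fixed integer.

Let $H$ be the conflict graph of the formula, as in \cite{Karp}. Its $3N$ vertices are the occurrences of literals. Two of them are adjacent if they lie in the same clause or negate each other. All degrees are at most $6$.

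Each of our instances has $n=k+2N$ columns, of which $3N$ are labelled by the vertices of $H$. A \emph{selection} is a set $S$ of $k$ columns. It omits $2N$ columns, so it contains at least $N$ vertices. Let $e(S)$ be the number of edges among them, and call $S$ a \emph{solution} if $e(S)=0$. A solution consists of one vertex per clause and all unlabelled columns, and it exists if and only if the formula is satisfiable.

Deleting one endpoint of each edge in $S$ leaves an independent set, so some assignment satisfies at least $N-e(S)$ clauses. In the negative case, therefore, all selections have $e(S)\ge\gamma N$. Counting the edges of an optimal selection proves the following.
\begin{quote}
\emph{Gap principle.} $\MIN(f)$ is NP hard if, for large $N$, one can construct in polynomial time an instance in which every solution has a smaller value of $f$ than every selection with $e(S)\ge\gamma N$.
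\end{quote}

\subsection{Overview}
We state the classification (Section~\ref{s_class}) and prove it with three reductions: for criteria that penalize extreme singular values (Section~\ref{s_out}), that depend on the shape of their distribution (Section~\ref{s_bulk}), and that reward extreme singular values (Section~\ref{s_in}). A complement on approximation follows (Section~\ref{s_ptas}). The supporting results come last: one step of the adaptive reduction (Section~\ref{s_step}), and facts on limits and rational arithmetic (Section~\ref{s_aux}).

\subsection{Contributions}
\begin{enumerate}
\item We prove that a regular criterion is NP hard in both directions, unless its limit is a function of the Frobenius norm (Theorem~\ref{t_main}).
\item We deduce a dichotomy between sorting and NP hardness (Corollary~\ref{c_dich}). Regularity cannot be dropped from it (Remark~\ref{r_reg}).
\item We prove a steering theorem (Theorem~\ref{t_steer}) that holds for every criterion, regular or not.
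\item For regular criteria that favor orthonormal columns, we rule out a polynomial time approximation scheme (PTAS). This settles the Schatten norm cases left open in \cite{IS} (Theorem~\ref{t_ptas}).
\end{enumerate}
Residual criteria involve all of $A$, and lie outside the classification. The instances for Theorem~\ref{t_main} may have columns of unequal length, and that theorem concerns exact optimization.

\subsection{Roadmap}
The central case is a criterion that prefers one distribution of squared singular values to another one, $\nu$, with the same mean. We start from a matrix with the preferred distribution and repeat three steps.
\begin{enumerate}
\item Rotate the current matrix and add $2N$ columns, so that every solution has \emph{exactly} the current singular values.
\item Arrange that \emph{every other} selection is closer to $\nu$, as measured by a potential function.
\item Call the oracle. If it returns a solution, stop. Otherwise continue with the columns that it returned.
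\end{enumerate}
If the formula is satisfiable, then no answer is worse than the current matrix. So the iteration cannot arrive near $\nu$, and the oracle must reveal a solution first. The difficulty lies in the second step, because the oracle may discard any columns it likes.

\subsection{Literature}
\paragraph{Individual criteria.}
The closest work is \cite{IS}, which extends the exact cover reduction of \c{C}ivril and Magdon-Ismail \cite{CM09} to the cases in the last column of Table~\ref{t_ex}. Hardness of volume maximization goes back at least to \cite{Welch,KLQ}. Two-norm maximization is sparse principal component analysis, which is NP hard \cite{MI}, as is the computation of restricted isometry constants \cite{TP}. The device of placing a graph in the off-diagonal entries of a symmetric matrix appears in \cite{KLQ,MI}, and we use it too.

\paragraph{Approximation.}
Inapproximability is shown for the volume in \cite{CM13}, for A-optimal design in \cite{NST}, and for A- and E-optimal design under partition constraints in \cite{BX}. Submodularity yields approximation guarantees for the log-volume \cite{IS2} and for certain trace criteria \cite{FG,Sagnol}.

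\paragraph{Classes of objectives.}
Our result is similar in spirit to the theorem of Lewis and Yannakakis \cite{LY} that node deletion is NP hard for every nontrivial hereditary graph property. Berstein et al.\ \cite{Berstein} give lower bounds for nonlinear objectives on matroids, when the objective is part of the input. We know of no earlier hardness theorem for column selection that covers each fixed criterion in a class defined by continuity alone.

\subsection{Assumptions}
We work with Gram matrices, and write $f(G)$ for $f(C)$ when $G=C^TC$. By Lemma~\ref{l_rat}, any rational positive definite matrix $\hG$ can serve as an instance. A selection $S$ then yields the principal submatrix $\hG[S]$.

We denote by $I$, $J$, $\one$ and $\ve_l$ the identity, the all-ones matrix, the all-ones vector and the $l$th coordinate vector. The adjacency matrix of $H$, padded with zeros to the required order, is $K$. It has $\|K\|_2\le6$.

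A probability measure $\mu$ has mean $\bar\mu$ and distribution function $F_\mu$. We use the distance $W(\mu,\nu)\equiv\int|F_\mu-F_\nu|\,dx$, and write $\mathsf{d}_x$ for the point mass at $x$. Weyl's inequalities and Cauchy interlacing \cite[Chapter III]{Bhatia} are used freely.

\section{The classification}\label{s_class}
We define regular criteria (Section~\ref{s_def}), and state the main results (Section~\ref{s_main}).

\subsection{Regular criteria}\label{s_def}
Fix an integer $q\ge1$. Let $G$ have eigenvalues $0<x_1\le\dots\le x_k$, where $k\ge2q$. Set
\[
\mu_G\equiv\frac1k\sum_{i=1}^k\mathsf{d}_{x_i},\qquad
z_G\equiv(x_1,\dots,x_q,\,x_{k-q+1},\dots,x_k).
\]
If $G=C^TC$, then $\bar\mu_G=\|C\|_F^2/k$.

A \emph{profile} is a pair $(\mu,z)$, where $0<z_1\le\dots\le z_{2q}$ and $\mu$ is a probability measure on $[z_q,z_{q+1}]$. Matrices $G_j$ \emph{converge} to $(\mu,z)$ if their orders tend to infinity, $W(\mu_{G_j},\mu)\to0$, and $z_{G_j}\to z$.

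\begin{definition}
A criterion $f$ is \emph{regular} if, for some $q$, the values $f(G_j)$ have a finite limit whenever $G_j$ converges to a profile $(\mu,z)$. We denote the limit by $\Phi(\mu,z)$.
\end{definition}

The function $\Phi$ is well defined and continuous (Lemma~\ref{l_lim}). Composing $f$ with a strictly increasing function, which may depend on $k$, does not change $\MIN(f)$. This accounts for the normalizations in Table~\ref{t_ex}. A continuous function of finitely many regular criteria is regular.

Let $\omega_i\equiv-1$ for $i\le q$, and $\omega_i\equiv1$ for $q<i\le 2q$. We write $z\preceq z'$, and call $z'$ \emph{wider} than $z$, if $\omega_i(z_i'-z_i)\ge0$ for all $i$.

\subsection{Main results}\label{s_main}
\begin{theorem}\label{t_main}
Let $f$ be a regular criterion whose limit $\Phi(\mu,z)$ is not a function of $\bar\mu$ alone. Then minimization and maximization of $f$ are both NP hard. This holds even for matrices $A$ whose singular values lie in a compact subinterval of $(0,\infty)$ that depends only on $f$.
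\end{theorem}

\begin{proof}
Consider two properties:
\begin{align}
&\Phi(\mu,z')\le\Phi(\mu,z)\quad\text{whenever } z\preceq z', \label{e_P1}\\
&\Phi(\mu,z)=\Phi(\nu,z)\quad\text{whenever }\bar\mu=\bar\nu. \label{e_P2}
\end{align}
If (\ref{e_P1}) fails, apply Theorem~\ref{t_out}. If (\ref{e_P1}) holds and (\ref{e_P2}) fails, apply Theorem~\ref{t_bulk}. If both hold, apply Theorem~\ref{t_in}. Each of the three reductions keeps all eigenvalues in a fixed compact subinterval of $(0,\infty)$. Finally, $-f$ satisfies the same hypotheses as $f$.
\end{proof}

Call $f$ \emph{replication invariant} if $f(G\oplus\dots\oplus G)=f(G)$. Call it \emph{scale free} if $f(G)\le f(G')$ implies $f(tG)\le f(tG')$, for all $t>0$ and all $G,G'$ of the same order. The first eight rows of Table~\ref{t_ex} have both properties.

\begin{corollary}\label{c_dich}
Let $f$ be regular and replication invariant. Then $\MIN(f)$ is NP hard, or $f(C)=h(\|C\|_F^2/k)$ for a continuous function $h$. If $f$ is also scale free, then in the second case $h$ is monotone, so that the $k$ shortest or the $k$ longest columns are always optimal.
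\end{corollary}

\begin{proof}
Suppose $\MIN(f)$ is not NP hard. By Theorem~\ref{t_main}, $\Phi(\mu,z)=h(\bar\mu)$ with $h$ continuous. Direct sums of more and more copies of $G$ converge to a profile with measure $\mu_G$. Hence $f(G)=h(\bar\mu_G)$.

If $h$ is injective, then it is monotone. Otherwise $h(x)=h(y)$ for some $x<y$. Let $r=(y/x)^{1/j}$ for an integer $j\geq 1$. For scale free $f$, the sign of $h(rt)-h(t)$ does not depend on $t$. These differences sum to zero over $t=x,rx,\dots,r^{j-1}x$, so $h(rt)=h(t)$ for all $t$. Letting $j\to\infty$ shows that $h$ is constant.
\end{proof}

\begin{remark}\label{r_reg}
Let $f(C)=1$ if all singular values of $C$ are equal, and $f(C)=0$ otherwise. This criterion is replication invariant, scale free, and not a function of the Frobenius norm. Yet it is minimized in polynomial time, by looking for two columns that are not orthogonal or differ in length. It is not regular.
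\end{remark}

\section{Criteria that penalize extreme singular values}\label{s_out}
We construct an instance in which edges push one extreme eigenvalue outward, while the rest of the profile stays in place.

\begin{theorem}\label{t_out}
If $f$ is regular and (\ref{e_P1}) fails, then $\MIN(f)$ is NP hard.
\end{theorem}

\begin{proof}
Lemma~\ref{l_one} gives an index $l$, strictly increasing positive vectors $z(t)\equiv z+t\omega_l\ve_l$ for $0\le t\le\rho$, and a measure $\mu$ with support inside $(z_q,z_{q+1})$, such that $\Phi(\mu,z(\rho))>\Phi(\mu,z)$. Move the origin of $t$ to the largest minimizer of $\Phi(\mu,z(t))$, and shorten $\rho$ accordingly. Then
\begin{equation}\label{e_strict}
\Phi(\mu,z(t))>\Phi(\mu,z),\qquad 0<t\le\rho .
\end{equation}
Fix a rational $\xi\in(z_q,z_{q+1})$, an integer $\kappa\ge 4|z_l-\xi|/\rho$, and a rational $\delta>0$ with $6\delta<\min\{\rho/2,\ \xi-z_q,\ z_{q+1}-\xi\}$. Let $\hG$ be the direct sum of the following blocks:
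\begin{enumerate}
\item the matrix $\xi I+\frac{z_l-\xi}{\kappa N}J+\omega_l\delta K$ of order $\kappa N+2N$;
\item for each $i\ne l$, the matrix $\xi I+\frac{z_i-\xi}{N^2}J$ of order $N^2$;
\item a diagonal matrix of order $N^3$, with entries in the support of $\mu$ whose distribution tends to $\mu$.
\end{enumerate}

A selection $S$ retains $r\in[\kappa N,\kappa N+2N]$ columns of the first block. By Weyl's inequality, $r-1$ eigenvalues of this part lie within $6\delta$ of $\xi$. Write the remaining one as $z_l+t\omega_l$. The Rayleigh quotient of $\one$ and Weyl's inequality give
\[
\frac{2\delta e(S)}{r}\le t\le \frac{2|z_l-\xi|}{\kappa}+6\delta\le\rho .
\]
The same bounds hold for the whole block, so $\hG$ is positive definite. The $i$th block of the second kind contributes the eigenvalue $z_i+O(1/N)$, and copies of $\xi$. The third block contains all but a fraction $O(1/N)$ of the columns. Lemma~\ref{l_lim} implies
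\[
f(\hG[S])=\Phi(\mu,z(t))+o(1),
\]
uniformly in $S$ as $N\to\infty$.

A solution has $t=0$, while $e(S)\ge\gamma N$ forces $t\in[2\delta\gamma/(\kappa+2),\rho]$. On this compact interval, (\ref{e_strict}) holds with a margin independent of $N$. By Lemma~\ref{l_lim}, a margin remains if we build $\hG$ from a fixed, sufficiently close rational approximation of $z$, and a finitely supported rational approximation of $\mu$. The gap principle applies.
\end{proof}

\section{Criteria that depend on the shape of the distribution}\label{s_bulk}
We prove the steering theorem (Section~\ref{s_steer}), and deduce NP hardness from it (Section~\ref{s_bulk2}).

\subsection{Steering the oracle}\label{s_steer}
Fix rational numbers $\epsilon>0$ and
\[
0<z_1\le\dots\le z_q<a<b<z_{q+1}\le\dots\le z_{2q}.
\]
Fix also a probability measure $\nu$ on $[a,b]$ whose density is a positive step function with rational values and break points. Here and in Section~\ref{s_step}, constants may depend on these data, $N$ is sufficiently large, and
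\[
k\equiv N^{40},\qquad \Omega\equiv[z_1/2,\,2z_{2q}],\qquad D\equiv\text{length of }\Omega .
\]

\begin{theorem}\label{t_steer}
There is a polynomial time oracle algorithm with the following behavior, for every criterion $f$ and every oracle for $\MIN(f)$. The input is a formula with $N$ clauses, and a rational diagonal matrix $G_0$ of order $k$ such that $z_{G_0}=z$, all other eigenvalues lie in $[a,b]$, and $|\bar\mu_{G_0}-\bar\nu|\le k^{-1/2}$. The output is either a satisfying assignment, or a positive definite matrix $G$ of order $k$ with
\[
W(\mu_G,\nu)\le2\epsilon\qquad\text{and}\qquad z_G\preceq z+\omega/k .
\]
In the second case, $f(G)\le f(G_0)$ if the formula is satisfiable.
\end{theorem}

The instances are obtained by tripling $N$ columns. Let $\pi(u)\in\{1,\dots,N\}$ be the clause of the vertex $u$, and let $\pi(u)=u$ for the unlabelled indices $u=N+1,\dots,k$. Given scalars $\xi,\delta$ and a symmetric matrix $Y$ of order $k$, define the matrix $\cA(Y)$ of order $k+2N$ by
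\begin{equation}\label{e_A}
\cA(Y)_{uv}\equiv Y_{\pi(u)\pi(v)}+\delta K_{uv}-
\begin{cases}\xi&\text{if $u\ne v$ and $\pi(u)=\pi(v)$,}\\0&\text{otherwise.}\end{cases}
\end{equation}
Every solution $S$ has $\cA(Y)[S]=Y$. Moreover,
\begin{equation}\label{e_Alip}
\cA(Y)-\cA(Y')=\Pi^T(Y-Y')\Pi,\qquad \|\Pi\|_2^2=3,
\end{equation}
where $\Pi$ is the zero-one matrix of $\pi$.

\begin{proof}[Proof of Theorem~\ref{t_steer}]
Start with $G=G_0$ and repeat the following round.
\begin{enumerate}
\item By Lemma~\ref{l_rat}, compute a rational orthogonal $U$ and a rational diagonal $X$ with $\|U^TGU-X\|_2\le k^{-5}$. If $W(\mu_X,\nu)\le\epsilon$, return $G$.
\item Apply Lemma~\ref{l_step} to $X$, which gives $\xi$, $\delta$ and an orthogonal $Q$. By Lemma~\ref{l_rat}, compute a rational orthogonal $\widetilde Q$ with $\|\widetilde Q-Q\|_2\le k^{-5}$. Set $Y=(U\widetilde Q)^TG\,(U\widetilde Q)$.
\item Let $S$ be the answer of the oracle on $\cA(Y)$. If $e(S)=0$, return a satisfying assignment. Otherwise replace $G$ by $\cA(Y)[S]$.
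\end{enumerate}
The matrix $Y$ has exactly the eigenvalues of $G$. If the formula is satisfiable, then $Y$ is a principal submatrix of $\cA(Y)$. Hence $f(\cA(Y)[S])\le f(Y)=f(G)$, and $f$ never increases.

To count rounds, we use the potential $L\ge0$ defined in (\ref{e_L}). Initially $L(G_0)\le kD/2+O(1)$. Moving all eigenvalues by $O(k^{-5})$ changes $L$ by $O(k^{-4})$, and (\ref{e_Alip}) gives
\[
\|\cA(Y)-\cA(Q^TXQ)\|_2=O(k^{-5}).
\]
Thus, whenever Lemma~\ref{l_step} applies, its part~2 shows that the round lowers $L(G)$ by at least $N^{-6}$. Its part~1 and interlacing show that $\cA(Y)$ is positive definite, and that a bound $z_G\preceq z+t\omega$ with $t\geq 0$ turns into the same bound with $t+O(k^{-5})$.

By induction, during the first $k^2$ rounds we have $L(X)\le kD$ and $z_G\preceq z+O(k^{-3})\omega$, so that Lemma~\ref{l_step} does apply. Since $kDN^6<k^2$, the algorithm stops within these rounds, whether or not the formula is satisfiable. Each round multiplies the common denominator of $G$ by an integer whose length is polynomial in $k$ alone. The running time is therefore polynomial.
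\end{proof}

\subsection{NP hardness}\label{s_bulk2}
\begin{theorem}\label{t_bulk}
If $f$ is regular, (\ref{e_P1}) holds and (\ref{e_P2}) fails, then $\MIN(f)$ is NP hard.
\end{theorem}

\begin{proof}
Let $\Phi(\mu_0,z)<\Phi(\nu,z)$ with $\bar\mu_0=\bar\nu$. The inequality survives the following small changes. Widen $z$ to a rational vector, so that both supports lie in the interior of a rational interval $[a,b]\subset(z_q,z_{q+1})$. Replace $\nu$ by a measure with a positive rational step density on $[a,b]$. Replace $\mu_0$ by a measure with finitely many rational atoms and weights, and restore $\bar\mu_0=\bar\nu$ by mixing in a little mass at $a$ or $b$.

By continuity there is a rational $\epsilon>0$ such that
\begin{equation}\label{e_sep}
\Phi(\mu,z)>\Phi(\mu_0,z)\qquad\text{for all profiles $(\mu,z)$ with } W(\mu,\nu)\le2\epsilon .
\end{equation}
Let the diagonal of $G_0$ consist of $z$ and of $k-2q$ atoms of $\mu_0$, in the right proportions up to $O(1/k)$. Run the algorithm of Theorem~\ref{t_steer}.

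Suppose it returns a matrix $G$ for satisfiable formulas with arbitrarily large $N$. By compactness, a subsequence of these matrices converges to a profile $(\mu,z')$ with $W(\mu,\nu)\le2\epsilon$ and $z'\preceq z$. From (\ref{e_P1}) and $f(G)\le f(G_0)$ we get
\[
\Phi(\mu,z)\le\Phi(\mu,z')\le\Phi(\mu_0,z),
\]
which contradicts (\ref{e_sep}). So for large $N$, the algorithm finds a satisfying assignment whenever there is one.
\end{proof}

\begin{remark}
Theorem~\ref{t_steer} also reaches criteria that are not regular, such as the median singular value. Choose $\mu_0$ and $\nu$ with positive step densities, equal means and different medians. Closeness to $\nu$ forces closeness of the medians. Hence the median is NP hard to minimize and to maximize.
\end{remark}

\section{Criteria that reward extreme singular values}\label{s_in}
We construct an instance in which edges pull one extreme eigenvalue inward to first order, while no extreme eigenvalue can move outward except to second order.

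\begin{theorem}\label{t_in}
Let $f$ be regular, and let (\ref{e_P1}) and (\ref{e_P2}) hold. If $\Phi$ is not a function of $\bar\mu$ alone, then $\MIN(f)$ is NP hard.
\end{theorem}

\begin{proof}
By (\ref{e_P2}), $\Phi(\mu,z)=h(\bar\mu,z)$ for the continuous function $h(\xi,z)\equiv\Phi(\mathsf{d}_\xi,z)$. The hypothesis and (\ref{e_P1}) give $\xi$ and $z$ with $h(\xi,z)<h(\xi,\xi\one)$. By Lemma~\ref{l_one} and continuity, there are an index $l$ and rational $\xi$, $z$ and $\rho>0$ with
\begin{equation}\label{e_inward}
h(\xi,z)<h(\xi,z-\rho\omega_l\ve_l),
\end{equation}
such that all $y$ in a compact neighborhood $\mathcal U$ of the segment from $z$ to $z-\rho\omega_l\ve_l$ satisfy
\[
0<y_1<\dots<y_q<\xi<y_{q+1}<\dots<y_{2q}.
\]
Let the rational number $g>0$ be a lower bound on $\mathcal U$ for all gaps in this chain, and set $\delta=g/48$. Let $\eta$ be the reciprocal of a large integer, and $k=N/\eta$. Implied constants are independent of $\eta$, $N$ and $y\in\mathcal U$.

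\emph{The instance.} Split the $k-N$ unlabelled columns into $2q-1$ sets of equal even size, one for each $i\ne l$. Let $u_i$ be a unit vector supported on the $i$th set, with entries of equal magnitude that sum to zero. Let $u_l=\one/\sqrt k\in\R^{k+2N}$. For rational $y\in\mathcal U$, define the rational matrix
\[
\hG\equiv\xi I+\sum_{i=1}^{2q}(y_i-\xi)u_iu_i^T-\omega_l\delta K .
\]

\emph{Its eigenvalues.} Let $v_i$ be the restriction of $u_i$ to a selection $S$. Then $\|v_l\|_2=1$, $\|v_i\|_2\le1$, and the Gram matrix of the $v_i$ is $I+O(\eta)$. For small $\eta$, Weyl's inequality shows that $\hG[S]$ has exactly one eigenvalue $\lambda_i$ within $g/4$ of each $y_i$, and that the others lie within $g/4$ of $\xi$. The same argument shows that $\hG$ is positive definite. Since $\tr\hG[S]=k\xi+O(1)$, Lemma~\ref{l_lim} gives
\begin{equation}\label{e_val}
f(\hG[S])=h(\xi,\lambda)+o(1),
\end{equation}
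uniformly in $S$ as $N\to\infty$. For a solution, the $v_i$ are orthonormal and $K[S]=0$, so $\lambda=y$.

For other selections we use the gap theorem \cite[Theorem 11.7.1]{Parlett}: if a unit vector has Rayleigh quotient $\theta$ and residual norm $r$, and all eigenvalues except the one closest to $\theta$ are at distance at least $g/2$ from $\theta$, then the closest one is within $2r^2/g$ of $\theta$.

For $i\ne l$ we have $K[S]v_i=0$. Hence the normalized vector $v_i$ has
\[
\theta=\xi+(y_i-\xi)\|v_i\|_2^2+O(\eta^2),\qquad r=O(\eta).
\]
Since degrees are at most $6$, the vector $v_l$ has
\[
\theta=y_l-2\omega_l\delta e(S)/k+O(\eta^2),\qquad r^2\le 12\delta^2e(S)/k+O(\eta^2).
\]
Therefore, for some integer $\Gamma$,
\[
\omega_i(\lambda_i-y_i)\le\Gamma\eta^2\quad(i\ne l),\qquad
\omega_l(\lambda_l-y_l)\le\Gamma\eta^2-\delta e(S)/k .
\]
If $e(S)\ge\gamma N$, this says that
\[
\lambda\preceq y^+\equiv y+\Gamma\eta^2\omega-\delta\gamma\eta\,\omega_l\ve_l ,
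\]
and then (\ref{e_P1}) gives $h(\xi,\lambda)\ge h(\xi,y^+)$.

\emph{Choice of $y$.} Starting at $z$, apply the map $y\mapsto y^+$ exactly $\lfloor\rho/(\delta\gamma\eta)\rfloor$ times. The iterates stay within $O(\eta)$ of the segment, and end within $O(\eta)$ of $z-\rho\omega_l\ve_l$. Fix $\eta$ small enough. Then (\ref{e_inward}) implies $h(\xi,y^+)>h(\xi,y)$ for one of the iterates $y$. With this $y$, the result follows from (\ref{e_val}) and the gap principle.
\end{proof}

\section{No PTAS for criteria that favor orthonormal columns}\label{s_ptas}
We show that a constant gap is easy to obtain when orthonormal columns are locally optimal.

\begin{theorem}\label{t_ptas}
Let $f$ be regular. Suppose that $\Phi(\mu,z)>\Phi(\mathsf{d}_1,\one)$ for all profiles with $\bar\mu=1$, $\mu\ne\mathsf{d}_1$, and $z$ sufficiently close to $\one$. Then, for some $\epsilon>0$, it is NP hard to minimize $f$ within additive error $\epsilon$, even for matrices with unit-norm columns.
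\end{theorem}

\begin{proof}
Take $k=N$ and $\hG=I+\delta K$, for a small rational $\delta>0$. Solutions yield the identity. For any selection, the eigenvalues lie within $6\delta$ of $1$, and have mean $1$ and variance $2\delta^2e(S)/N$. The profiles in this range with mean $1$ and variance at least $2\delta^2\gamma$ form a compact set. On it, $\Phi\ge\Phi(\mathsf{d}_1,\one)+2\epsilon$ for some $\epsilon>0$. So for a satisfiable formula and large $N$, any selection within $\epsilon$ of the optimum has $e(S)<\gamma N$.
\end{proof}

By the equality cases of the Jensen and Cauchy--Schwarz inequalities, or by inspection, the hypothesis holds for the first eight rows of Table~\ref{t_ex}, in the directions and ranges of the last column. In particular, unless $P=NP$, there is no PTAS for minimizing Schatten $p$-norms or the associated condition numbers, or for maximizing the $p$-stable rank, when $p>2$. Theorem~\ref{t_ptas} also gives constants in place of the factors $1\pm O(1/k)$ in \cite{IS}, which by themselves exclude only fully polynomial schemes.

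\section{One step of the adaptive reduction}\label{s_step}
We define the potential (Section~\ref{s_pot}), locate eigenvalues whose motion lowers it (Section~\ref{s_point}), and build the instance (Section~\ref{s_inst}). The data are those of Section~\ref{s_steer}.

\subsection{The potential}\label{s_pot}
Let $d(x)$ be the distance from $x$ to $[a,b]$. Fix a rational $g>0$ with $[a-3g,b+3g]\subset(z_q,z_{q+1})$. Let $\rho>0$ be the minimum of the density of $\nu$. Choose an integer $M$, and then an integer $B$ larger than the maximum of the density, so that
\begin{equation}\label{e_MB}
\sqrt{2D/M}\le\frac\epsilon4,\qquad
\frac{2D}{Bg^2}\le\frac{\epsilon}{16D},\qquad
\tfrac32Bg^2\ge1+D\bigl(1+\sqrt{2DM}\bigr).
\end{equation}
For $G$ of order $k$ with eigenvalues $x_i$, define
\begin{equation}\label{e_L}
L(G)\equiv\frac k2\int(F_{\mu_G}-F_\nu)^2dx+\frac{kM}2(\bar\mu_G-\bar\nu)^2+\frac B2\sum_{i=1}^kd(x_i)^2 .
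\end{equation}
The first term is a multiple of the squared Cram\'er distance to $\nu$. The second holds the mean in place, and the third keeps most eigenvalues near $[a,b]$.

For the rest of this section, $X$ is a rational diagonal matrix with eigenvalues $x_1\le\dots\le x_k$ in $\Omega$, and
\begin{equation}\label{e_hyp}
L(X)\le kD,\qquad W(\mu_X,\nu)\ge\epsilon .
\end{equation}
Let $F\equiv F_{\mu_X}$ and $\tau\equiv M(\bar\mu_X-\bar\nu)$. By (\ref{e_hyp}), $|\tau|\le\sqrt{2DM}$. The first variation of $L$ at $X$ is
\[
\varphi(x)\equiv\int_a^x(F_\nu-F)(y)\,dy+\tau x+\frac B2d(x)^2 .
\]
Its Lipschitz constant on $\Omega$ is $O(1)$. Almost everywhere, $\varphi'=\Theta-F+\tau$, where $\Theta\equiv F_\nu+(Bd^2/2)'$ is continuous and piecewise linear, with slopes in $[\rho,B]$. In particular, $\varphi(x)-Bx^2/2$ is concave. To each index $i$ we assign the \emph{slope}
\[
s_i\equiv\Theta(x_i)-i/k+\tau .
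\]
Since $F\le i/k$ to the left of $x_i$ and $F\ge i/k$ to the right,
\begin{equation}\label{e_tan}
\varphi(x_i+u)\le\varphi(x_i)+s_iu+\frac B2u^2\qquad\text{for all } u .
\end{equation}

\begin{lemma}\label{l_lin}
\begin{enumerate}
\item Let $G$ have order $k$ and eigenvalues in $\Omega$. If $G$ shares a principal submatrix of order $k-3N$ with a matrix orthogonally similar to $X$, then
\[
L(G)-L(X)\le\tr\varphi(G)-\tr\varphi(X)+O(N^2/k).
\]
\item Let $T$ have an orthonormal basis of eigenvectors $v_j$ with eigenvalues $x_{i(j)}$, where the indices $i(j)$ may repeat. Then, for symmetric $E$,
\[
\tr\varphi(T+E)\le\tr\varphi(T)+\sum_js_{i(j)}\,v_j^TEv_j+\frac B2\|E\|_F^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Expanding the squares and integrating by parts gives
\[
L(G)-L(X)=\tr\varphi(G)-\tr\varphi(X)+\frac k2\int(F_{\mu_G}-F)^2dx+\frac{kM}2(\bar\mu_G-\bar\mu_X)^2 .
\]
Interlacing implies $|F_{\mu_G}-F|\le3N/k$, and hence $|\bar\mu_G-\bar\mu_X|\le3ND/k$. This proves part~1.

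For part~2, write $P=T+E$ in the basis $v_j$. Jensen's inequality for the concave function $\varphi(x)-Bx^2/2$ gives
\[
\tr\varphi(P)\le\sum_j\varphi(P_{jj})+\frac B2\sum_{j\ne j'}P_{jj'}^2 .
\]
Now apply (\ref{e_tan}) to each diagonal entry.
\end{proof}

\subsection{Eigenvalues with useful slopes}\label{s_point}
Edges will trade trace between a cluster of eigenvalues at $x_p$ and one further eigenvalue $x_i$. This lowers $L$ if the slopes $s_p$ and $s_i$ differ. We also need $s_i$ to be bounded away from zero, in order to absorb second order terms.

\begin{lemma}\label{l_point}
There is a rational constant $c>0$ with the following property. Suppose $\varphi(x_i)\ge\varphi(x_p)-c$ for all but at most $ck$ indices $i$. Then $d(x_p)\le2g$, and at least $ck$ indices $i$ satisfy
\begin{equation}\label{e_good}
d(x_i)\le2g,\qquad|s_i|\ge c,\qquad|s_i-s_p|\ge c .
\end{equation}
\end{lemma}

\begin{proof}
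Define $t_i\in[a,b]$ by $F_\nu(t_i)=i/k$, so that $s_i-\tau=\Theta(x_i)-\Theta(t_i)$. By (\ref{e_MB}) and (\ref{e_hyp}),
\[
\frac1k\sum_i|x_i-t_i|\ge\epsilon-O(1/k),\qquad
\Bigl|\frac1k\sum_i(x_i-t_i)\Bigr|\le\frac\epsilon4+O(1/k).
\]
So the positive and the negative parts of $x_i-t_i$ both average at least $\epsilon/4$. Since $|x_i-t_i|\le D$, at least $\epsilon k/(8D)$ indices have $x_i-t_i\ge\epsilon/8$, and at least as many as this bound have $x_i-t_i\le-\epsilon/8$. Again by (\ref{e_MB}) and (\ref{e_hyp}), at most $\epsilon k/(16D)$ indices have $d(x_i)>g$.

With $c_0\equiv\min\{\epsilon/(16D),\rho\epsilon/8\}$, we obtain two sets $\mathcal I_+$ and $\mathcal I_-$, of at least $c_0k$ indices each, such that
\[
d(x_i)\le g\quad\text{and}\quad\pm(s_i-\tau)\ge c_0,\qquad i\in\mathcal I_\pm .
\]
Set $\ell\equiv c_0/(4B)$ and $c_1\equiv\min\{c_0/2,\ c_0\ell/(32D)\}$. We take $c$ sufficiently small in terms of these constants.

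Some $i\in\mathcal I_+$ has $\varphi(x_p)\le\varphi(x_i)+1$. The first two terms of $\varphi$ vary by at most $D(1+|\tau|)$ on $\Omega$. Hence (\ref{e_MB}) gives $d(x_p)\le2g$. Consequently $d(x_i)\le2g$ for every index $i$ between $p$ and a member of $\mathcal I_\pm$.

If $|s_p|\le c_0/2$, use $\mathcal I_+$ when $\tau\ge0$, and $\mathcal I_-$ otherwise. All members of that set have $|s_i|\ge c_0$, and satisfy (\ref{e_good}).

Now let $|s_p|>c_0/2$. For $i<j$ and almost all $y\in(x_i,x_j)$, the definitions give
\begin{gather}
-\tfrac{j-i}k\le s_j-s_i\le B(x_j-x_i)-\tfrac{j-i}k, \label{e_slow}\\
-\tfrac{j-i}k\le\varphi'(y)-s_i\le B(y-x_i),\qquad
-\tfrac{j-i}k\le s_j-\varphi'(y)\le B(x_j-y). \label{e_der}
\end{gather}
These relations are preserved when we reflect the real line, reverse the indices, and negate the slopes and $\tau$. So we may assume $s_p<-c_0/2$. There are three cases.
\begin{enumerate}
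\item Suppose $\tau\le s_p$. Every $i\in\mathcal I_-$ has $s_i\le s_p-c_0$, and satisfies (\ref{e_good}).

\item Suppose $\tau>s_p$, and some $j\in\mathcal I_+$ has $j<p$. Then $s_j>s_p+c_0$. By (\ref{e_slow}), the slopes fall by at most $1/k$ per index. Hence at least $c_0k/8-1$ indices between $j$ and $p$ have $c_0/8\le s_i-s_p\le c_0/4$. They have $s_i<-c_0/4$, and satisfy (\ref{e_good}).

\item Suppose $\tau>s_p$, and all members of $\mathcal I_+$ exceed $p$. The largest one is at least $p+c_0k$. At least $(c_1-c)k-1$ indices $i$ satisfy
\[
c_1k\le i-p\le2c_1k\qquad\text{and}\qquad\varphi(x_i)\ge\varphi(x_p)-c .
\]
Fix one of them. By (\ref{e_der}), on $(x_p,x_i)$ we have $\varphi'\le s_i+2c_1$, and also $\varphi'\le-c_0/4$ within distance $\ell$ of $x_p$.

If $x_i-x_p\le\ell$, integration gives $x_i-x_p\le4c/c_0$. Then (\ref{e_slow}) implies $s_i-s_p\le4Bc/c_0-c_1\le-c_1/2$.

If $x_i-x_p>\ell$, integration gives $-c\le-c_0\ell/4+D\max\{s_i+2c_1,0\}$. Then $s_i+2c_1\ge c_0\ell/(8D)\ge4c_1$, so $s_i\ge2c_1$.

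Either way, (\ref{e_good}) holds. \qedhere
\end{enumerate}
\end{proof}

\subsection{The instance}\label{s_inst}
\begin{lemma}\label{l_step}
Given $X$ as in (\ref{e_hyp}), one can compute in polynomial time an eigenvalue $\xi$ of $X$, a number $\delta=\pm N^{-3}$, and an explicit orthogonal matrix $Q$, such that $\hG\equiv\cA(Q^TXQ)$ has the following properties.
\begin{enumerate}
\item $\hG$ is the direct sum of a matrix with eigenvalues in $(z_q,z_{q+1})$, and a matrix whose eigenvalues form a sublist of those of $X$.
\item Every selection with $e(S)\ge1$ has $L(\hG[S])\le L(X)-cN^{-5}/14$.
\end{enumerate}
\end{lemma}

\begin{proof}
We divide the columns into groups. Omitting a column of a group located at $y$ will lower $\tr\varphi$ by at least a price $V(y)$. The graph is placed in a group where this price is least.

\emph{Step 1: Windows and prices.}
Let $w\equiv N^{-9}$, and partition $\Omega$ into $O(1/w)$ intervals of length at most $w$, called \emph{windows}. A window is \emph{heavy} if it contains at least $N^3$ eigenvalues, and \emph{light} otherwise. The light windows contain $O(N^{12})$ eigenvalues in total. In each heavy window, choose one eigenvalue $y$ as its \emph{location}.

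Let $r_i(y)\equiv\max\{s_i(x_i-y),0\}$ if $|s_i|\ge c$, and $r_i(y)\equiv0$ otherwise. Let $R(y)$ be the $\lceil ck\rceil$th largest of the numbers $r_i(y)$, and set
\[
V(y)\equiv\varphi(y)+\frac{R(y)}{8N^2}.
\]
Let $\xi=x_p$ be a location that minimizes $V$.

Since $R=O(1)$, every $x_i$ in a heavy window has $\varphi(x_i)\ge\varphi(\xi)-O(N^{-2})$. So Lemma~\ref{l_point} applies. Fewer than $ck$ indices have $r_i(\xi)>R(\xi)$. Hence some index, whose eigenvalue and slope we denote by $x_*$ and $s_*$, satisfies (\ref{e_good}) and
\begin{equation}\label{e_star}
\max\{s_*(x_*-\xi),0\}\le R(\xi).
\end{equation}
Choose the sign of $\delta=\pm N^{-3}$ so that $\delta(s_*-s_p)<0$.

\emph{Step 2: Groups.}
We partition an orthonormal basis of $\R^k$ into groups. Each group belongs to a heavy window, with location $y$. It contains at most one distinguished eigenvector of $X$, its \emph{pointer}. All its other vectors $v$ will satisfy
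\begin{equation}\label{e_res}
\|Xv-yv\|_2\le2w .
\end{equation}

The \emph{active group} consists of the eigenvector of $x_*$ as pointer, and $12N^2-1$ further eigenvectors from the window of $\xi$. All other groups are called \emph{passive}.

Consider each heavy window with $R(y)>0$, and let $n_y$ be its original number of eigenvalues. Assign to it $\lceil n_y/(3N^2)\rceil$ unused eigenvectors as pointers, with indices $i$ such that $r_i(y)\ge R(y)$. We draw these pointers from heavy windows, and never draw more than half of a window. A greedy choice succeeds. Indeed, only $O(k/N^2)$ pointers are needed in total, so at any time only $O(k/N^2)$ indices are used or lie in light or exhausted windows, whereas at least $ck$ indices have $r_i(y)\ge R(y)$.

Next we absorb the light windows. The fullest window, with location $y_0$, still has at least a constant times $kw=N^{31}$ unused eigenvectors. Pool them with the unused eigenvectors of the light windows, to obtain $n_0$ vectors. Mix these by an orthogonal matrix with entries of magnitude at most $\sqrt{2/n_0}$, such as the discrete cosine transform. Each resulting vector $v$ has
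\[
\|Xv-y_0v\|_2^2\le w^2+O(N^{12}/N^{31})\le4w^2 .
\]
We regard these vectors as the unused vectors of that window.

Finally, in a window with $R(y)=0$, each unused vector forms a group by itself. In a window with $R(y)>0$, distribute the unused vectors evenly among the pointers assigned to it. There are between $(\frac12-o(1))n_y$ and $(1+o(1))n_y$ such vectors. So each of these groups has between $N^2$ and $4N^2$ members.

\emph{Step 3: The matrix $Q$.}
In each group with a pointer, change the basis by a Householder reflection, so that the pointer has coordinates $\one/\sqrt r$, where $r$ is the size of the group. Let the resulting vectors be the columns of $Q$, with the active group first. Set $Y\equiv Q^TXQ$.

The \emph{ideal block} of a group with pointer eigenvalue $x_i$ is $yI+(x_i-y)J/r$, and that of a single vector is $y$. Let $Z$ be the direct sum of the ideal blocks. By (\ref{e_res}), the $r$ columns of $Y-Z$ that belong to a group have Frobenius norm at most $2w\sqrt r$.

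The active group spans an invariant subspace of $X$, and contains all tripled columns. So $Y$ and $\hG$ split into an active and a passive block, and their passive blocks agree. By (\ref{e_A}) and (\ref{e_Alip}), the active block of $\hG$ is within $O(wN)$, in the two-norm, of the matrix
\begin{equation}\label{e_act}
\xi I+\frac{x_*-\xi}{12N^2}J+\delta K\qquad\text{of order } 12N^2+2N .
\end{equation}
Its eigenvalues therefore lie within $O(1/N)$ of $\xi$ or $x_*$. Since $d(\xi)\le 2g$ and $d(x_*)\le2g$, part~1 follows.

\emph{Step 4: Reduction to ideal blocks.}
Fix a selection with $e(S)\ge1$. Let $\mathcal J$ index the columns of the active group and of the passive groups that lose a column. Then $|\mathcal J|=O(N^3)$. The difference between $Y$ and $Z[\mathcal J]\oplus Y[\mathcal J^c]$ has rank at most $2|\mathcal J|$ and Frobenius norm $O(w|\mathcal J|^{1/2})$. Hence its nuclear norm is $O(w|\mathcal J|)=O(N^{-6})$. By (\ref{e_Alip}), this bound persists after applying $\cA$ and restricting to $S$.

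By Lidskii's theorem \cite[Section III.4]{Bhatia}, the nuclear norm of a symmetric perturbation bounds the total displacement of the ordered eigenvalues. Thus, up to $O(N^{-6})$, the difference $\tr\varphi(\hG[S])-\tr\varphi(X)$ is the sum of the changes in the ideal blocks. We bound these in turn.

\emph{Step 5: Passive groups.}
Omitting a group that is a single vector changes $\tr\varphi$ by $-\varphi(y)=-V(y)$.

Suppose a group of size $r$ with pointer eigenvalue $x_i$ loses $j\le2N$ columns. Then $j$ copies of the eigenvalue $y$ disappear, and $x_i$ moves to $x_i-u$, where $u=j(x_i-y)/r=O(1/N)$. The choice of pointers gives $s_iu\ge jR(y)/r\ge0$ and $B|u|\le c\le|s_i|$. By (\ref{e_tan}) and $r\le4N^2$, the change is at most
\[
-j\varphi(y)-s_iu+\tfrac B2u^2\le-j\varphi(y)-\tfrac12s_iu\le-jV(y).
\]
If $j_0$ passive columns are omitted in all, then the passive groups contribute at most $-j_0V(\xi)$.

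\emph{Step 6: The active group.}
The selection contains $r=12N^2+j_0\le13N^2$ columns of (\ref{e_act}). Write this submatrix as $T+E$, where
\[
T=\xi I+\frac{x_*-\xi}{r}J,\qquad E=\frac urJ+\delta K',\qquad u=\frac{j_0(x_*-\xi)}{12N^2},
\]
and $K'$ is an adjacency matrix with $e(S)$ edges. The matrix $T$ has the eigenvalues of the ideal active block, together with $j_0$ more copies of $\xi$. Also
\[
\tr E=u,\qquad \frac{\one^TE\one}{r}=u+\frac{2\delta e(S)}r,\qquad \|E\|_F^2\le2u^2+4\delta^2e(S).
\]
Apply part~2 of Lemma~\ref{l_lin}, with slope $s_*$ on $\one$ and slope $s_p$ on its orthogonal complement. The change in $\tr\varphi$ is at most
\[
j_0\varphi(\xi)+\bigl(s_*u+Bu^2\bigr)+2e(S)\Bigl(\frac{\delta(s_*-s_p)}r+B\delta^2\Bigr).
\]
Since $u=O(1/N)$, we have $B|u|\le|s_*|/2$. Together with (\ref{e_star}), this gives
\[
s_*u+Bu^2\le\tfrac32\max\{s_*u,0\}\le\frac{j_0R(\xi)}{8N^2}.
\]
Moreover, $\delta(s_*-s_p)/r\le-cN^{-5}/13$ and $B\delta^2=O(N^{-6})$. So the active group contributes at most $j_0V(\xi)-cN^{-5}/13$.

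The terms $j_0V(\xi)$ from Steps 5 and 6 cancel, which leaves
\[
\tr\varphi(\hG[S])-\tr\varphi(X)\le-cN^{-5}/13+O(N^{-6}).
\]
The matrices $\hG[S]$ and $Y$ share the principal submatrix on the selected unlabelled columns, of which there are at least $k-3N$. Part~1 of Lemma~\ref{l_lin} completes the proof.
\end{proof}

\section{Limits and rational arithmetic}\label{s_aux}
We collect the elementary facts about limits (Lemmas~\ref{l_lim} and~\ref{l_one}) and rational matrices (Lemma~\ref{l_rat}) that were used above.

\begin{lemma}\label{l_lim}
Let $f$ be regular. Then $\Phi$ is well defined and continuous. Moreover, $f(G)-\Phi(\mu,z)\to0$ as the order of $G$ tends to infinity and $W(\mu_G,\mu)+\|z_G-z\|_\infty\to0$. This convergence is uniform over profiles with $z$ in a compact subset of $(0,\infty)^{2q}$.
\end{lemma}

\begin{proof}
Every profile is a limit of diagonal matrices. Interleaving two sequences with the same limit shows that $\Phi$ is well defined. Given a convergent sequence of profiles, approximate the $j$th profile and its value of $\Phi$ within $1/j$, by a matrix of order at least $j$. These matrices converge to the limit profile, which proves continuity. The profiles in the last assertion form a compact set. A failure of uniformity would therefore give a convergent sequence of matrices whose values do not tend to $\Phi$ of the limit.
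\end{proof}

\begin{lemma}\label{l_one}
Let $z\preceq z'$ and $\Phi(\mu,z')\ne\Phi(\mu,z)$. There are positive, strictly increasing vectors $y\preceq y'$ that differ in one coordinate, such that the support of $\mu$ lies in $(y_q,y_{q+1})$, and $\Phi(\mu,y')-\Phi(\mu,y)$ has the sign of $\Phi(\mu,z')-\Phi(\mu,z)$.
\end{lemma}

\begin{proof}
Add the same small positive multiple of $(-q,\dots,-1,1,\dots,q)$ to $z$ and $z'$. By continuity, the sign is preserved. Now change $z$ into $z'$ one coordinate at a time, starting with the outermost ones. All intermediate vectors are strictly increasing, and one of the changes has the required sign.
\end{proof}

\begin{lemma}\label{l_rat}
The following can be computed in polynomial time.
\begin{enumerate}
\item For a rational positive definite $\hG$: a rational $A$ with $A^TA=\hG$.
\item For a rational symmetric $G$ of order $k$ and norm $O(1)$: a rational orthogonal $U$ and a rational diagonal $X$ with $\|U^TGU-X\|_2\le k^{-5}$.
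\item For an orthogonal $Q$ of order $k$, whose entries can be evaluated to any number of bits in polynomial time: a rational orthogonal $\widetilde Q$ with $\|\widetilde Q-Q\|_2\le k^{-5}$.
\end{enumerate}
The entries of $U$, $X$ and $\widetilde Q$ have a common denominator whose length is polynomial in $k$ alone.
\end{lemma}

\begin{proof}
Gaussian elimination writes $\hG=\sum_id_iv_iv_i^T$ with rational $v_i$ and rational $d_i>0$. If $d_i=\alpha/\beta$, then the binary expansion of the integer $\alpha\beta$ expresses it as a sum of $O(1+\log\alpha\beta)$ integer squares $t^2$. Take the vectors $(t/\beta)v_i^T$ as the rows of $A$.

A plane rotation by an angle $\theta\in[-\pi/2,\pi/2]$ is approximated within $k^{-10}$ by the rational rotation with cosine $(1-t^2)/(1+t^2)$ and sine $2t/(1+t^2)$, where $t$ is $\tan(\theta/2)$ rounded to $O(\log k)$ bits. An exact step of the classical Jacobi method multiplies the squared off-diagonal Frobenius norm by at most $1-2/k^2$ \cite[Section 8.5]{GVL}. So $O(k^2\log k)$ rounded rotations, followed by rounding of the diagonal, give part~2. For part~3, run the Givens QR factorization of $Q$ with $O(k^2)$ rounded rotations. The triangular factor is within $k^{-5}$ of a diagonal matrix of signs, by which we replace it.
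\end{proof}

\end{document}
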